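\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\graph}{gr}
\newcommand{\dD}{\mathscr D}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\XX}{\mathsf X}
\newcommand{\YY}{\mathsf Y}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\sS}{\mathsf S}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Optimality under State-Dependent Discounting]
{A Short Proof of the Stachurski--Zhang Theorem on State-Dependent Discounting}
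\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stachurski and Zhang showed that the standard optimality results of dynamic
programming hold for bounded, regular programs in which an exogenous Markov
state drives the discount factor, provided that discounting takes effect
eventually. This paper gives a short proof of their full theorem from first
principles. One comparison inequality yields eventual contractivity, lifetime
values, the Bellman equation and convergence of value and policy iteration,
once it is paired with a tie-breaking rule that supplies continuity and
measurable maximizers. No fixed point, maximum or selection theorem is invoked,
and no spectral radius or change of norm is needed.

\vspace{1em}
\noindent{\bf Keywords:} Dynamic programming; state-dependent discounting;
comparison principle

\noindent{\bf JEL Classification:} C61, C62
\end{abstract}

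\maketitle

\section{Introduction}

Discount factors that move with the state of the economy are a common
ingredient of quantitative models. \citet{krusell1998} use them to generate
wealth inequality, and \citet{albuquerque2016} use them to account for asset
returns. In the analysis of the zero lower bound by \citet{christiano2011}, the
discount factor rises above one for a random length of time. The Bellman
operator of such a model need not be a contraction in the supremum norm, so the
theory of \citet{blackwell1965} does not apply as it stands.

\citet{sz2021} resolved this difficulty. Their key condition, eventual
discounting, asks that the expected product of the first $n$ discount factors
be below one for some $n$, uniformly in the initial state. For bounded programs
with continuous primitives, compact choice sets and an exogenous discount
process, their main theorem recovers the Bellman equation, existence of an
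optimal policy, the principle of optimality, and convergence of value and
policy iteration.

We prove this theorem in full from two elementary lemmas. The first compares a
sequence that satisfies the Bellman recursion with ``$\leq$'' to one that
satisfies it with ``$\geq$''. After $k$ steps, the former exceeds the latter by
at most their initial distance times the expected $k$-period discount factor.
Value iterates, policy values and the values produced by policy iteration all
give sequences of this kind. Hence contraction, verification, policy
improvement and convergence of policy iteration are four cases of one
induction. The second lemma breaks ties between optimal actions with a fixed
numerical score. One subsequence argument then does the work of both Berge's
theorem and the measurable maximum theorem.

Several authors have revisited the original argument. \citet{toda2021}
simplifies it through Perov's contraction principle when the exogenous state
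takes finitely many values. \citet{ps2025} and \citet{psyang2026}, building on
\citet{ss2025}, replace contractivity with order and stability conditions.
Their sufficient conditions require a maximizing policy for every candidate
value function, which is not guaranteed here, since policy values can be
discontinuous. The closest work, and the simplest proof known to us that covers
general state spaces, is \citet{psyeh2026}. They control all policy operators
by one nonlinear discount operator with cone spectral radius below one. Their
theory also admits action-dependent discounting, which we do not treat. Our
contribution is a shorter and more elementary route to known conclusions.

The individual devices have precedents. Shifting a value function by a function
of the exogenous state is Blackwell's argument, as adapted in
\citet[Section~2.5]{sz2021} and \citet[Theorem~3]{toda2021}. For exact
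iterates, our induction is essentially that of \citet[Lemma~2.4]{psyeh2026}.
For constant sequences, it gives a property familiar from \citet{denardo1967}
and called order stability in \citet{ss2025}. Comparison of subsolutions with
supersolutions is borrowed from differential equations. We obtain fixed points
by summing increments, as in \citet{weissinger1952}, and the policy improvement
step is that of \citet{howard1960}. The tie-breaking rule is a variant of the
classical method of selecting an extreme point in a Cantor set coding
\citep[cf.][]{dubins1965}, and we insert it into the usual sequential proof of
Berge's theorem \citep[Section~3.3]{stokey1989}.

Section~\ref{s:model} describes the model and states the theorem.
Section~\ref{s:comp} outlines the argument and sets it beside earlier proofs.
Section~\ref{s:ext} treats another timing convention, and Section~\ref{s:c}
concludes. The appendix contains the complete proofs.

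\section{A Dynamic Program}\label{s:model}

The setting and notation are those of \citet{sz2021}. Given a metric space
$\YY$, we write $bm\YY$ for the bounded Borel functions from $\YY$ to $\RR$ and
$bc\YY$ for the continuous ones among them. The supremum norm is $\|\cdot\|$,
and inequalities between functions hold pointwise.

\subsection{Framework}

Let $\XX$ and $\ZZ$ be nonempty separable metric spaces and put
$\sS := \XX \times \ZZ$. At state $(x,z) \in \sS$, with $z$ exogenous, the
agent picks the next endogenous state $x'$ from a set $\Gamma(x,z) \subset
\XX$. The set of feasible triples $(x,z,x')$ is denoted by $\graph\Gamma$. A
\emph{dynamic program} is a pair $\dD = (\Gamma,H)$, where the
\emph{aggregator} $H \colon \graph\Gamma \times bm\sS \to \RR$ is monotone:
\begin{equation}\label{eq:mon}
    v \leq w \implies H(x,z,x',v) \leq H(x,z,x',w).
\end{equation}

\subsection{Feasibility and Optimality}

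The set $\Sigma$ of \emph{feasible policies} consists of the Borel maps
$\sigma \colon \sS \to \XX$ with $\sigma(x,z) \in \Gamma(x,z)$ everywhere. For
$v \in bm\sS$, the policy operators and the Bellman operator are given by
\begin{equation*}
    (T_\sigma v)(x,z) := H(x,z,\sigma(x,z),v),
    \qquad
    (Tv)(x,z) := \sup_{x' \in \Gamma(x,z)} H(x,z,x',v).
\end{equation*}
The \emph{lifetime value} of $\sigma$ is $v_\sigma := \lim_k T_\sigma^k v$. It
is well defined if the limit exists and is the same for all $v \in bm\sS$. The
\emph{value function} is $v^* := \sup_{\sigma \in \Sigma} v_\sigma$, and
$\sigma$ is \emph{optimal} if $v_\sigma = v^*$. \emph{Bellman's principle of
optimality} is the assertion that $\sigma \in \Sigma$ is optimal exactly when
$\sigma(x,z)$ maximizes $H(x,z,\cdot,v^*)$ over $\Gamma(x,z)$ at every state,
that is, when $T_\sigma v^* = Tv^*$.

\subsection{Assumptions}

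The program $\dD$ is \emph{regular} if
\begin{enumerate}[label=(\roman*)]
    \item $\Gamma$ is continuous, with nonempty compact values,\footnote{We use
        continuity in its sequential form. Let $s_i \to s$ in $\sS$. By upper
        hemicontinuity and compactness of $\Gamma(s)$, any sequence $x_i \in
        \Gamma(s_i)$ has a subsequence converging to a point of $\Gamma(s)$. By
        lower hemicontinuity, each point of $\Gamma(s)$ is the limit of a
        sequence $y_i \in \Gamma(s_i)$.} and
    \item $H(\cdot,v)$ is a bounded Borel function on $\graph\Gamma$ for each
        $v \in bm\sS$, and a continuous one for each $v \in bc\sS$.
\end{enumerate}

Take a nonnegative $\beta \in bm\ZZ$ and a Markov process $\{Z_t\}$ on $\ZZ$
with transition kernel $Q$. With $\EE_z$ denoting expectation given $Z_0 = z$,
set
\begin{equation*}
    e_k(z) := \EE_z \prod_{t=0}^{k-1} \beta(Z_t)
    \quad \text{and} \quad
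    r_k := \|e_k\|,
\end{equation*}
so that $e_0 = 1$. The pair $(\beta,Q)$ is \emph{eventually discounting} if
$r_n < 1$ for some $n \geq 1$.

\begin{assumption}\label{a:con}
    For some eventually discounting pair $(\beta,Q)$, all $v,w \in bm\sS$ and
    all $(x,z,x') \in \graph\Gamma$,
    \begin{equation}\label{eq:bc}
        |H(x,z,x',v) - H(x,z,x',w)|
        \leq \beta(z) \int |v(x',z') - w(x',z')| \, Q(z,dz').
    \end{equation}
\end{assumption}

\citet{sz2021} also require $\beta$ to be continuous and $Q$ to be Feller.
These properties help to establish regularity in applications, but our proof
makes no use of them.

\subsection{Optimality Results}

A self-map is \emph{eventually contracting} if one of its iterates is a
contraction, here always in the supremum norm.

\begin{theorem}\label{t:main}
    For any regular dynamic program satisfying Assumption~\ref{a:con}:
    \begin{enumerate}[label=\textnormal{(\alph*)}]
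        \item Each $T_\sigma$ is an eventually contracting self-map of $bm\sS$,
            and $T$ is an eventually contracting self-map of $bc\sS$.
        \item Each $v_\sigma$ is well defined and belongs to $bm\sS$.
        \item The function $v^*$ belongs to $bc\sS$ and is the unique solution
            of $Tv = v$ in $bm\sS$, and hence in $bc\sS$.
        \item There is an optimal policy.
        \item A policy $\sigma \in \Sigma$ is optimal if and only if
            $T_\sigma v^* = Tv^*$.
        \item For every $v \in bc\sS$, we have
            $\|T^k v - v^*\| \leq r_k \|v - v^*\| \to 0$.
        \item For every sequence $\{\sigma_k\}_{k \geq 0}$ in $\Sigma$ with
            $T_{\sigma_{k+1}} v_{\sigma_k} = T v_{\sigma_k}$ for all $k$, we
            have $\|v_{\sigma_k} - v^*\| \leq r_k \|v_{\sigma_0} - v^*\| \to 0$.
    \end{enumerate}
\end{theorem}

This contains Theorem~2.1 of \citet{sz2021}, part for part. As in that theorem,
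(g) applies to any sequence generated by policy iteration and does not assert
that one exists. The error bounds and the larger uniqueness class come out of
the proof at no cost. Conclusions of the same kind appear in
\citet[Theorem~3.3]{psyeh2026}.

\section{The Comparison Argument}\label{s:comp}

\subsection{Outline}

Let $A$ stand for $T$ or any $T_\sigma$. Lemma~\ref{l:comp} states that, for
sequences in $bm\sS$,
\begin{equation*}
    u_{k+1} \leq A u_k \text{ and } A w_k \leq w_{k+1} \text{ for all } k
    \quad \implies \quad
    u_k - w_k \leq r_k \|u_0 - w_0\|.
\end{equation*}
The reason is that an advantage of $c$ units, received $k$ periods from now, is
worth at most $c\,e_k(z)$ today, whatever the agent does in the meantime. The
theorem is read off from the substitutions in Table~\ref{tab:uses}.

\begin{table}[ht]
    \caption{Four uses of one inequality}\label{tab:uses}
    \begin{tabular}{llll}
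        \toprule
        $A$ & $u_k$ & $w_k$ & Conclusion \\
        \midrule
        $T$ or $T_\sigma$ & $A^k u$ & $A^k w$ & iterates contract and converge \\
        $T$ & $v_\sigma$ & $\bar v = T\bar v$ & no policy yields more than $\bar v$ \\
        $T_{\sigma_{j+1}}$ & $v_{\sigma_j}$ & $v_{\sigma_{j+1}}$ & each policy update is an improvement \\
        $T$ & $v^*$ & $v_{\sigma_k}$ & policy iteration converges \\
        \bottomrule
    \end{tabular}
\end{table}

\subsection{Connection to Earlier Proofs}

The argument saves work in three places.

First, it needs no operator to bound $|Tv - Tw|$. \citet{sz2021} introduce one
such operator for $T_\sigma$ and another for $T$, and use the Feller property
and Berge's theorem to make sure that the second can be iterated.
\citet{psyeh2026} use a single nonlinear operator. They define it on all
bounded nonnegative functions to avoid measurability problems, study its cone
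spectral radius, and pass the bound from policy operators to their supremum.
Here \eqref{eq:bc} is applied only to two functions that differ by a multiple
of $e_k$. The resulting bound is Borel and does not depend on the action, so
$T$ and $T_\sigma$ are handled in the same line.

Second, verification and policy iteration need no separate limiting arguments.
This matters most for (g). The original proof, adapted from
\citet{bertsekas2013}, squeezes $v_{\sigma_k}$ between $T^k v_{\sigma_0}$ and
$v^*$. Since $v_{\sigma_0}$ is only Borel and convergence of $T^k$ has been
established on $bc\sS$, that route needs a further step, such as replacing
$v_{\sigma_0}$ by a constant below it. Lemma~\ref{l:comp} applies $T$ just once
to each term of a given sequence, so the question does not arise.

Third, nothing substantial is imported. Both papers cite a fixed point theorem
for eventual contractions, and both obtain maximizing policies from the
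measurable maximum theorem \citep[Theorem~18.19]{ab2006}, which rests in turn
on the Kuratowski--Ryll-Nardzewski selection theorem. We replace the former by
a convergent series, and the latter, together with Berge's theorem, by
Lemma~\ref{l:tie}.

One could also pass to a weighted supremum norm in which the operators contract
in one step; see \citet{vannunen1978} and \citet[Lemma~3.6]{psyeh2026}. That
route requires constructing the weight and converting back to the supremum norm
for (a). It leaves the fixed point, maximization, verification and policy
iteration steps to be carried out or cited.

\section{Alternative Timing}\label{s:ext}

\citet[Section~6.1]{sz2021} extend their theorem to discount factors that are
revealed only after the current action is taken. Our argument covers this case
too.

\begin{proposition}\label{p:alt}
    Let $\dD$ be regular, and let Assumption~\ref{a:con} hold with the right
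    side of \eqref{eq:bc} replaced by
    $\int \beta(z') |v(x',z') - w(x',z')| \, Q(z,dz')$. Then all conclusions of
    Theorem~\ref{t:main} remain valid.
\end{proposition}

\section{Conclusion}\label{s:c}

For regular programs satisfying Assumption~\ref{a:con}, the optimality theory
rests on one comparison inequality and one compactness argument.
State-dependent discounting enters only through the replacement of $\beta^k$ by
$e_k(z)$, and eventual discounting serves to make the norms of these functions
summable. Boundedness is used throughout. We have not addressed the separate
results of \citet{sz2021} on unbounded rewards and Epstein--Zin preferences.

\appendix

\section{Remaining Proofs}

\subsection{Proofs for Section~\ref{s:model}}

The hypotheses of Theorem~\ref{t:main} are in force, and functions on $\ZZ$ are
also viewed as functions on $\sS$. By the Markov property, $e_{k+1} = L e_k$,
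where $(Lh)(z) := \beta(z) \int h(z') Q(z,dz')$. In particular,
$e_k \in bm\ZZ$. Fix $n$ with $r_n < 1$. Applying the positive linear map $L^k$
to $e_n \leq r_n e_0$ gives $r_{k+n} \leq r_n r_k$, so
\begin{equation}\label{eq:sum}
    \sum_{k \geq 0} r_k \leq \frac{r_0 + \cdots + r_{n-1}}{1 - r_n} < \infty.
\end{equation}

\begin{lemma}[Comparison]\label{l:comp}
    Let $A$ be $T$ or some $T_\sigma$. If $\{u_k\}$ and $\{w_k\}$ are sequences
    in $bm\sS$ with $u_{k+1} \leq A u_k$ and $A w_k \leq w_{k+1}$ for all
    $k \geq 0$, then $u_k - w_k \leq r_k \|u_0 - w_0\|$ for all $k \geq 0$.
\end{lemma}

\begin{proof}
    Put $c := \|u_0 - w_0\|$. It suffices to show that $u_k \leq w_k + c e_k$,
    which is clear for $k = 0$. If it holds at $k$, then \eqref{eq:mon} and
    \eqref{eq:bc} give
    \begin{equation*}
        H(x,z,x',u_k) \leq H(x,z,x',w_k + c e_k)
        \leq H(x,z,x',w_k) + c e_{k+1}(z).
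    \end{equation*}
    Taking the supremum over $x' \in \Gamma(x,z)$, or setting
    $x' = \sigma(x,z)$, we obtain
    $u_{k+1} \leq A u_k \leq A w_k + c e_{k+1} \leq w_{k+1} + c e_{k+1}$.
\end{proof}

Since $r_k \to 0$, the case of constant sequences says that, for
$u,w \in bm\sS$,
\begin{equation}\label{eq:static}
    u \leq Au \text{ and } Aw \leq w \quad \implies \quad u \leq w.
\end{equation}

\begin{lemma}[Tie-breaking]\label{l:tie}
    If $v \in bc\sS$, then $Tv \in bc\sS$ and $T_\sigma v = Tv$ for some
    $\sigma \in \Sigma$.
\end{lemma}

\begin{proof}
    Let $C_1, C_2, \ldots$ list the complements of the sets in a countable base
    for $\XX$, and define the score $g := \sum_{j \geq 1} 3^{-j} \1_{C_j}$. The
    $C_j$ are closed and the series converges uniformly, so $g$ is upper
    semicontinuous. The $j$-th ternary digit of $g(x)$ is $\1_{C_j}(x)$ and the
    $C_j$ separate points, so $g$ is injective. For $s \in \sS$, the maximizers
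    of $H(s,\cdot,v)$ over $\Gamma(s)$ form a nonempty compact set. Let
    $\sigma(s)$ be the unique one with the highest score.

    Let $s_i \to s$. Choose $y_i \in \Gamma(s_i)$ with $y_i \to \sigma(s)$, and
    pass to a subsequence along which $\sigma(s_i)$ converges to some
    $x' \in \Gamma(s)$. Taking limits in
    $H(s_i,\sigma(s_i),v) \geq H(s_i,y_i,v)$ shows that $x'$ is a maximizer at
    $s$. Hence, along the subsequence,
    \begin{equation*}
        (Tv)(s_i) \to (Tv)(s)
        \quad \text{and} \quad
        \limsup_i g(\sigma(s_i)) \leq g(x') \leq g(\sigma(s)).
    \end{equation*}
    Every sequence converging to $s$ has such a subsequence, so the bounded
    function $Tv$ is continuous and $g \circ \sigma$ is upper semicontinuous.
    Thus $g \circ \sigma$ is Borel, and so are its digits
    $\1_{C_j} \circ \sigma$. As the $C_j$ generate the Borel sets of $\XX$, we
    have $\sigma \in \Sigma$.
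\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
    \emph{Parts (a) and (b).} Let $(A,V)$ be $(T_\sigma, bm\sS)$ or
    $(T, bc\sS)$. Then $A$ maps $V$ into itself, by regularity in the first
    case and Lemma~\ref{l:tie} in the second. For $u,w \in V$, applying
    Lemma~\ref{l:comp} to $\{A^k u\}$ and $\{A^k w\}$ in both orders gives
    \begin{equation}\label{eq:lip}
        \|A^k u - A^k w\| \leq r_k \|u - w\|.
    \end{equation}
    The case $k = n$ is (a). With $u = Aw$, \eqref{eq:lip} and \eqref{eq:sum}
    show that $\sum_k \|A^{k+1} w - A^k w\|$ is finite, so $A^k w$ converges
    uniformly to an element of $V$. By \eqref{eq:lip} again, $A$ is continuous
    and the limit does not depend on $w$. The limit is therefore the unique
    fixed point of $A$ in $V$. For $A = T_\sigma$ it is $v_\sigma$, which
    proves (b). For $A = T$, call it $\bar v$.

    \emph{Parts (c)--(f).} Every $\sigma \in \Sigma$ satisfies
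    $v_\sigma = T_\sigma v_\sigma \leq T v_\sigma$, so $v_\sigma \leq \bar v$
    by \eqref{eq:static}. Moreover,
    \begin{equation*}
        v_\sigma = \bar v
        \iff T_\sigma \bar v = \bar v
        \iff T_\sigma \bar v = T \bar v,
    \end{equation*}
    and Lemma~\ref{l:tie} provides a policy with the last property. Hence
    $v^* = \bar v$, and (d) and (e) follow. By \eqref{eq:static}, any two fixed
    points of $T$ in $bm\sS$ coincide, which completes (c). Part (f) is
    \eqref{eq:lip} with $A = T$ and $w = v^*$.

    \emph{Part (g).} Put $w_k := v_{\sigma_k}$. We have
    $w_k \leq T w_k = T_{\sigma_{k+1}} w_k$ and
    $T_{\sigma_{k+1}} w_{k+1} = w_{k+1}$, so $w_k \leq w_{k+1}$ by
    \eqref{eq:static}. Applying $T_{\sigma_{k+1}}$ to both sides gives
    $T w_k \leq w_{k+1}$. Lemma~\ref{l:comp}, with $A = T$ and
    $u_k \equiv v^*$, now yields $0 \leq v^* - w_k \leq r_k \|v^* - w_0\|$.
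\end{proof}

\subsection{Proofs for Section~\ref{s:ext}}

\begin{proof}[Proof of Proposition~\ref{p:alt}]
    Inequality \eqref{eq:bc} was used only in the proof of Lemma~\ref{l:comp}.
    Put $\tilde e_k(z) := \int e_k(z') Q(z,dz')$. Then $\tilde e_0 = 1$,
    $0 \leq \tilde e_k \leq r_k$ and $\beta \tilde e_k = e_{k+1}$, so that
    $\int \beta(z') \tilde e_k(z') Q(z,dz') = \tilde e_{k+1}(z)$. The same
    induction therefore proves the lemma with $\tilde e_k$ in place of $e_k$.
\end{proof}

\end{document}
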